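# Stopping to Think: How Many Pauses Does Concurrent Planning and Execution Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that starts to act before its plan is complete may have to stop and wait for its planner. Waiting uses up the time left before the deadline, while moving on discards partial plans. We ask how often the agent needs to stop. We work in the discrete-time CoPE metareasoning model, with known action durations, independent search times and deadlines, and no deadlines on individual actions. For horizon $T$ and $1\le K\le T/1024$, allowing only $K$ pauses reduces the optimal probability of success by a worst-case factor of $1+\Theta(\log(T/K)/K)$. The upper bound holds against fully adaptive policies with unknown deadlines, and the lower bound holds with known ones. With a planner that is $s>1$ times faster, $\frac12\log_s T\pm O_s(1)$ pauses are necessary and sufficient, in the worst case, to match the original optimum. For any fixed number of pauses there is a sharp threshold at $s=2$. Below it, the loss grows without bound in $T$. From $s=2$ on, it tends to exactly 2, a factor that is achieved with no pauses at all.

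## 1 Introduction

Consider a delivery van that has to leave before its route is fully planned. Its planner is working on several partial plans, each of which leaves the highway at a different exit. Every exit that the van passes eliminates a plan. The van can pull over to give the planner time, but this eliminates the plans that have little time to spare. The best policy may therefore be to drive, stop, drive and stop again. Frequent stops are undesirable in most applications, so we would like to know how many are really needed.

Elboher et al. (2023) formalized this setting as the Concurrent Planning and Execution (CoPE) problem. Their model allows the agent to stop before every action. Their execution-focused algorithms consider only schedules that stop very rarely: Max-LET waits at most once, and $K$-Bounded at most $K+1$ times. These schemes did well in their experiments. To our knowledge, the cost of the restriction has not been studied.

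Our main contribution is to determine this cost, under the assumptions of the CoPE MDP. With horizon $T$, $O(\log T/\varepsilon)$ pauses always suffice for a $1-\varepsilon$ fraction of the optimal success probability, however many processes there are. More precisely, for $1\le K\le T/1024$, the worst-case ratio between the unrestricted optimum and the optimum with $K$ pauses is $1+\Theta(\log(T/K)/K)$.

The difficulty lies with unknown deadlines. An optimal policy may then move slowly in order to react to processes that terminate unsuccessfully, and an agent that merges its pauses has to choose branches before it has seen these outcomes. We resolve this by following a simulated run in which failures occur slightly later than the real ones.

We also ask whether a faster planner removes the need to stop. At speed $s>1$, the number of pauses needed to match the original optimum on every instance is $\frac12\log_sT$, up to an additive term depending only on $s$. At speed 2, one of two simple agents obtains half the optimum: one never acts before it has a plan, and the other starts at once and never resumes after stopping. For a bounded number of pauses, neither the speed 2 nor the fraction one half can be improved.

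These results concern the structure of good policies. Our constructions transform given policies, and do not compute optimal ones.

## 2 Background

Situated temporal planning (Cashmore et al. 2018) accounts for the time that passes during search. Shperberg et al. (2019) abstracted its metareasoning problem as S(AE)$^2$, in which computation is divided among processes with random search times and deadlines. CoPE adds execution during search. Coles et al. (2024, 2025) developed planners that dispatch actions in this way.

### The CoPE MDP

There are $n$ processes. Process $j$ has a sequence $H_j$ of base-level actions, called its *head*, a random search time, and a random induced deadline. We adopt the four assumptions of Elboher et al. (2023):

1. Time is discrete.
2. Action durations are known (they are positive integers).
3. All search times and induced deadlines are mutually independent.
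4. Individual actions have no deadlines.

At each time $t=0,1,\dots$ the agent may start an action, if none is in progress. It then gives one computation step to a process. Actions cannot be interrupted. Process $j$ is *valid* while the actions started so far form a prefix of $H_j$.

Let $x(t)$ be the time spent executing before $t$, and let $y(t)=t-x(t)$ be the *idle time*. Let $X(t)\ge x(t)$ be the total duration of the actions started at or before $t$.

When $j$ terminates in the step taken at time $t$, the MDP compares its induced deadline with the sum of $t+1$ and the time needed to finish $H_j$. This sum equals $y(t)+dur(H_j)+1$. The termination is therefore a *success* exactly when
$$y(t)\le Z_j,$$
where the *slack* $Z_j$ is the induced deadline minus a constant depending on $j$. Otherwise the termination is *late* and the process has failed. The slack is observed only at termination.

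A process is *available* if it is valid, has not terminated, and could still succeed at the current idle time. Only available processes receive steps. For convenience we also let the agent waste a step. This changes none of the optima below: the step could be given to an available process and its outcome stored until needed, since earlier termination is never worse.

An instance has *horizon* $T$, an integer at least 2, if $dur(H_j)+Z_j<T$ always holds for all $j$. No step at time $T$ or later can then succeed. We write $\mathrm{OPT}$ for the optimal success probability. Logarithms are base 2 unless indicated.

### Related Results

For known induced deadlines, Elboher et al. (2023) proved that some optimal policy is linear, contiguous and lazy. If all slacks are equal, such a policy waits once and then executes a head without interruption. They give no corresponding bound for unequal slacks.

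The closest question that we know in scheduling is the price of bounded preemption. Alon, Azar, and Berlin (2021) showed that allowing $k$ preemptions per job loses a factor $\Theta(\min\{\log_{k+1}n,\log_{k+1}P\})$, where $P$ is the ratio of the extreme job lengths. Our restriction is different: computation may be preempted freely, and we restrict the execution schedule, which determines when processes expire. It also differs from limiting the number of observations (Barak and Talgam-Cohen 2026), since our agents observe every outcome.

We borrow several ideas. Comparing a faster restricted agent with a slower unrestricted one is resource augmentation (Kalyanasundaram and Pruhs 2000). Simulating an adaptive policy on private samples is standard in the study of adaptivity gaps (Gupta, Nagarajan, and Singla 2017; Bradac, Singla, and Zuzic 2019). Our batches are in the spirit of block-adaptive policies (Bhalgat, Goel, and Khanna 2011). A split into light and heavy work appears, for example, in Faenza, Segev, and Zhang (2020).

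## 3 CoPE with Few Pauses

**Definition 1.** A *pause* is a maximal idle interval that ends with the start of a base-level action, before any success has occurred.

An initial wait is thus a pause. Stopping for good, or until a timely plan is found, is not.

**Definition 2.** An agent of *speed* $s>1$ takes its step number $\tau=0,1,\dots$ at time $\tau/s$ and learns the outcome at time $(\tau+1)/s$. It may start actions at arbitrary real times. Durations and slacks are unchanged, and validity and success are tested at the time of the step. Speed 1 is the original MDP.

Let $\mathrm{OPT}_K^s$ be the best success probability at speed $s$ among policies that never pause more than $K$ times. We study
$$\rho_s(K,T)=\sup \frac{\mathrm{OPT}}{\mathrm{OPT}_K^s},$$
where the supremum is over instances of horizon $T$ with $\mathrm{OPT}>0$. The numerator always refers to speed 1.

> **Example 1:** The van's highway consists of one-minute segments, and every head is an initial part of it. Each of four processes terminates after the listed number of steps with probability $1/2$, and otherwise takes too long to be useful.
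>
> | Process | 1 | 2 | 3 | 4 |
> |---|---|---|---|---|
> | Head length | 0 | 4 | 4 | 20 |
> | Slack | 2 | 2 | 10 | 10 |
> | Steps | 2 | 4 | 8 | 16 |
>
> The van can wait 2 minutes, drive 4, wait 8 and drive 16, running the processes in order. This succeeds with probability $15/16$. With one pause, at most three processes get their steps (Appendix B), so the probability is at most $7/8$.

### Shadowing a Policy

Represent the search time of $j$ by independent coins. Coin $k$ shows heads with the probability that $j$ terminates in its $k$th step, given that it has not done so earlier.

Optimal policies, with or without a pause bound, can be taken to be deterministic and to ignore the values of missed deadlines. We take them to be defined, and to obey their pause bound, on all histories. The *blind run* of such a policy $\pi$ is obtained by treating every termination as late, so it depends only on the coins. A step of this run is *winning* if it terminates some process $j$ at idle time at most $Z_j$. Then $\pi$ succeeds exactly when its blind run has a winning step.

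A *shadow* of $\pi$ simulates a blind run and performs its steps in order, wasting those whose process is unavailable. It chooses its own times for actions. Each simulated step either uses a private coin or is *live*. A live step uses the real outcome, or a private coin if the real step was wasted. When all these coins are fresh, the simulated run has the law of the blind run and is independent of the slacks.

A step is *covered* if, when the shadow performs it, the shadow has started only a prefix of the actions that the simulated run has started at that step, and has no more idle time.

**Lemma 1.** *If the simulated run has a winning step that is live and covered, then the shadow succeeds.*

All proofs are in the appendix. Lemma 1 implies that $\mathrm{OPT}_K^s$ is nondecreasing in $s$, since a faster agent can keep the same action times.

## 4 The Price of Few Pauses

We first bound the expected number of pauses.

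**Theorem 2.** *Let $\pi$ be a deterministic policy of a CoPE MDP with horizon $T$, let $P(\pi)$ be its success probability, and let $0<\varepsilon\le1/2$. There is a randomized policy of speed 1 whose success probability is at least $e^{-2\varepsilon}P(\pi)$ and whose expected number of pauses is at most*
$$\frac{25}{\varepsilon}\log(1+\varepsilon T).$$

The new policy follows a simulated run of $\pi$ in which each failure is delayed by $2\varepsilon$ units of cumulative hazard. The delay has two effects. It makes the near future of the simulation known, so the agent can execute ahead of it. It also lets the agent skip steps of processes that it knows to be lost, which builds up spare time. Roughly speaking, each pause comes with a chance of order $\varepsilon$ of doubling the spare time, and the spare time can double only about $\log T$ times.

Applying the construction recursively turns the bound on the expectation into a bound on every run. The resulting tradeoff is tight.

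**Theorem 3.** *There are absolute constants $C_1,C_2>0$ such that, for all $K\ge1$,*
$$\rho_1(K,T)\le 1+C_1\frac{\log(2+T/K)}{K},$$
*and, for $1\le K\le T/1024$,*
$$\rho_1(K,T)\ge 1+C_2\frac{\log(2+T/K)}{K}.$$

All our lower bounds use known slacks, unit-duration actions, and heads that are prefixes of a single sequence. Pauses are therefore needed even when there is no doubt about which way to go.

## 5 Faster Planners

With any increase in speed, logarithmically many pauses eliminate the loss entirely.

**Theorem 4.** *Let $s>1$. If $K\ge1+\frac12\log_sT$, then $\mathrm{OPT}_K^s\ge\mathrm{OPT}$ for every instance of horizon $T$. If $0\le K<\lfloor\frac12\log_s((s-1)T/2)\rfloor$, this fails for some instance of horizon $T$.*

When the number of pauses is bounded, there is a threshold.

**Theorem 5.** *Let $K\ge0$.*

*(a) If $s\ge2$, then $\mathrm{OPT}_0^s\ge\mathrm{OPT}/2$ for every instance.*

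*(b) If $1\le s<2$ and $R=\lceil5/(2-s)\rceil$, then $\rho_s(K,T)\ge\lfloor\log_R((T-1)/2)\rfloor/(2K+1)$.*

*(c) If $s\ge1$ and $m=\lfloor\frac12\log_{s+1}(sT/2)\rfloor\ge1$, then $\rho_s(K,T)\ge2m/(m+K)$.*

*Consequently, for fixed $K$ and $s$,*
$$\lim_{T\to\infty}\rho_s(K,T)=\begin{cases}\infty&\text{if }1\le s<2,\\ 2&\text{if }s\ge2.\end{cases}$$

Part (a) uses two shadows of an optimal policy. WAIT never acts. GO starts at time 0 and executes without interruption, until it stops for good. Each step of the optimal policy is taken after mostly idling or after mostly executing. At double speed, WAIT covers steps of the first kind and GO covers those of the second.

> **Example 2:** Run the four processes of Example 1 in order at speed 2. If the van stays where it is, processes 1 and 3 get all their steps in time. If it drives without stopping, processes 2 and 4 do.

Without individual action deadlines, the latest start times of the actions of a head leave no gaps. A Max-LET schedule thus has at most one pause, and a $K$-Bounded schedule at most $K+1$. Theorem 5(b) gives the following.

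**Corollary 6.** *Fix a speed $1\le s<2$, and suppose that the action schedule is computed once and then followed. In the worst case, Max-LET loses a factor $\Omega(\log T)$ and $K$-Bounded a factor $\Omega(\log T/(K+1))$ relative to $\mathrm{OPT}$, whichever S(AE)$^2$ algorithm they use.*

## 6 Conclusion

Under the assumptions of the CoPE MDP, the number of pauses needed for near-optimal behavior is logarithmic in the horizon. A faster planner reduces the constant, and from double speed on, half the original optimum is attainable without pausing.

We have not optimized the constants in Theorems 2 and 3, and we have not evaluated the constructions in a planner. Our upper bounds use independence and the absence of individual action deadlines. It remains open how many pauses are needed when computation on one process is informative about the others, as the measurement model of Coles et al. (2024) permits.

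# APPENDIX

## A Proofs of the Upper Bounds

In this section $x,X,y$ refer to the simulated run, and $x',X',y'$ to the real agent.

### Proof of Lemma 1

Let the step belong to process $j$. When the shadow performs it, $j$ is valid and $y'\le Z_j$. Both conditions also hold at all earlier times. Hence $j$ receives each of its steps up to this one unless it has already terminated, and any such termination is a success. If it has not terminated earlier, it terminates now, because the step is live. ∎

### Proof of Theorem 2

**The reference run.** Consider step $\tau$ of $\pi$, after a history without success, and let $j$ be its process. Let $g_\tau$ be the probability that the step succeeds. Let $f_\tau$ be the probability that it terminates late, given that it does not succeed. If $g_\tau=1$, set $f_\tau=0$ and end the run after this step.

Each process has a *clock*, initially 0. Step $\tau$ advances the clock of $j$ from $\kappa_\tau$ to
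$$\kappa_\tau^+=\kappa_\tau-\ln(1-f_\tau),$$
which may be infinite. Let $E_1,\dots,E_n$ be independent exponential variables of mean 1. The *reference run* follows $\pi$, never succeeds, and has a late termination at step $\tau$ exactly when $E_j<\kappa_\tau^+$. It has at most $T$ steps.

Given the history before $\tau$, the variables $E_k$ remain independent, and $E_j-\kappa_\tau$ is exponential of mean 1. Step $\tau$ thus terminates with probability $f_\tau$, and so
$$P(\pi)=\mathbb E\sum_\tau w_\tau,\qquad w_\tau=g_\tau\prod_{\sigma<\tau}(1-g_\sigma).$$

**Coupling with the real processes.** Call step $\tau$ *active* if $E_j\ge\kappa_\tau+2\varepsilon$. The active steps of a process form an initial segment of its steps. The agent will *handle* all reference steps, those of each process in order. It handles an active step by really computing on $j$. We show below that it can do so subject to the following condition.

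> (A) When an active step $\tau$ is handled, its process is valid and $y'\le y(\tau)$.

For the analysis, count a real termination as a success only if $Z_j\ge y(\tau)$, and otherwise treat it as late. This can only lower the success probability and increase the number of pauses. An active step then succeeds with probability $g_\tau$. Given that it does not, it terminates with probability $f_\tau$.

The agent generates $E_j$ from these outcomes, as follows.

- At the outset it decides by a private coin whether $E_j<2\varepsilon$, and if so samples its value.
- After an active step that terminates late, it samples $E_j$ from the exponential law restricted to $[\kappa_\tau+2\varepsilon,\kappa_\tau^++2\varepsilon)$.
- After an active step that does not terminate, it records that $E_j\ge\kappa_\tau^++2\varepsilon$.

This maintains the following invariant.

> (B) Once the steps of $j$ that bring its clock to $\kappa$ have been handled, the agent either knows $E_j$, in which case no further step of $j$ is active, or knows only that $E_j\ge\kappa+2\varepsilon$.

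In particular, it knows the reference outcome of every handled step.

By memorylessness, the experiment has the same law as one in which the $E_j$ are drawn first and each active step independently succeeds with probability $g_\tau$. Let $\chi_\tau$ indicate that $\tau$ is active. The reference history before $\tau$ determines $w_\tau$, and given that history $\chi_\tau$ has mean $e^{-2\varepsilon}$. The success probability is therefore at least
$$\mathbb E\sum_\tau\chi_\tau g_\tau\prod_{\sigma<\tau}(1-\chi_\sigma g_\sigma)\ \ge\ \mathbb E\sum_\tau\chi_\tau w_\tau\ =\ e^{-2\varepsilon}P(\pi).$$

It remains to arrange (A) with few pauses. A success only cuts the run short, so we assume that none occurs.

**Pieces and lag.** For an integer $i\ge0$, *piece* $(j,i)$ consists of the steps of $j$ with $\kappa_\tau\in[i\varepsilon,(i+1)\varepsilon)$. Such a step is *closing* if $\kappa^+_\tau\ge(i+1)\varepsilon$. Let $a_\tau$ be the number of earlier steps in the same piece.

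The piece and its steps are *void* if
$$(i+1)\varepsilon\le E_j<(i+2)\varepsilon.$$
Void steps are inactive, and the agent handles them in no time. Every other step takes one time unit, which is wasted if the step is inactive. The *lag* $\lambda_\tau$ is the number of void steps before $\tau$. Let $\Lambda$ be the total number of void steps.

**Batches.** A batch that begins at reference step $\alpha$, with $\lambda=\lambda_\alpha$, begins at real time $\alpha-\lambda$. The agent scans the steps $\alpha,\alpha+1,\dots$ in order.

- A void step is passed over.
- A non-void step with $a_\tau<\lambda$ is *light*, and is handled at once.
- Any other step is *heavy*, and is put in a queue.

The scan stops after the first step $\tau$ for which one of the following holds:

1. $\tau$ is the $\lambda$th light step of the batch.
2. $\tau$ is heavy and closing.
3. $1+\lambda_{\tau+1}\ge2(1+\lambda)$.
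4. The reference run ends.

Put $\beta=\tau+1$. The agent now handles the queue in order, and the next batch begins at $\beta$.

We check that the agent has the information needed for the scan. Once a step of a piece is queued, all later steps of that piece in the batch are heavy. By rule 2, the scan stops before that process enters another piece. Hence the steps of each process are handled in order, and all earlier pieces of a process have been handled when the scan reaches a new piece $(j,i)$.

By (B), the agent then either knows $E_j$ or knows that $E_j\ge(i+2)\varepsilon$. In both cases it knows whether the piece is void, and it can determine the reference outcome of each non-closing step in it. The outcomes of void and light steps are known because these steps are handled at once. The only outcome that may be unknown is that of a heavy closing step, and there the scan stops.

**Action times.** The agent executes the action sequence of the reference run. In each time unit it has a *cap*, which is the duration of a prefix of that sequence. If no action is in progress and $x'$ is below the cap, it starts the next action.

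During light steps the cap is $X(\alpha-1)$. (The first batch has no light steps.) During a heavy step $\sigma$, consider the reference actions started by time $\beta-1$. Take their longest prefix that is also a prefix of $H_j$ for every process $j$ still in the queue, including that of $\sigma$. The cap is the duration of this prefix. Each queued process is valid at its own reference step, so this cap lies between $X(\sigma)$ and $X(\beta-1)$.

The caps never decrease, so $X'$ never exceeds the current cap. This gives the validity required in (A).

For the idle time, assume inductively that $y'\le y(\alpha)$ at the start of the batch. If the agent idles during $[t,t+1)$, then $y'(t+1)=t+1-\text{cap}$. There are two cases.

- A light step is handled at a time $t\le\alpha-1$, since the batch has at most $\lambda$ light steps. Idling then gives $y'(t+1)\le\alpha-X(\alpha-1)\le y(\alpha)$.
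- A heavy step $\sigma$ is handled at a time $t\le(\alpha-\lambda)+\lambda+(\sigma-\alpha)=\sigma$. Idling then gives $y'(t+1)\le\sigma+1-X(\sigma)\le y(\sigma+1)$.

Thus $y'\le y(\tau)$ whenever a non-void step $\tau$ is handled, and $y'\le y(\beta)$ at the end of the batch. This proves (A).

**Counting pauses.** Different pauses occur at different values of $x'$, and each such value is a cap. A cap either equals $X(\beta-1)$ for some batch, or is the duration of the longest common prefix of $H_j$ and the entire reference sequence, for some process $j$ with a heavy step. No action follows the value $X(\beta-1)$ of the last batch. The number of pauses is therefore at most the number of non-final batches plus the number of processes that have a heavy step.

Give step $\tau$ the weight
$$\omega_\tau=\frac1{1+\lambda_\tau+a_\tau},$$
and let $W=\sum_\tau\omega_\tau$. By rule 3, every step of a batch with initial lag $\lambda$ has $\lambda_\tau\le2\lambda$.

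Each light step of such a batch has weight at least $1/(3\lambda)$. Hence at most $3W$ batches stop by rule 1.

Suppose that a piece has a heavy step in such a batch. Its first $\lambda+1$ steps come no later than that step, so each has weight at least $1/(3\lambda+1)$, and together they weigh at least $1/3$. Hence at most $3W$ pieces have a heavy step. This bounds both the number of batches that stop by rule 2 and the number of processes with a heavy step.

At most $\log(1+\Lambda)$ batches stop by rule 3. In total,
$$\text{number of pauses}\ \le\ 9W+\log(1+\Lambda).\tag{1}$$

**The expected weight.** Condition on the reference history before a step $\tau$ of piece $(j,i)$, and on all $E_k$ with $k\ne j$. This fixes $a_\tau$ and the number $\mu$ of earlier void steps of other processes. The piece is void with conditional probability
$$e^{-((i+1)\varepsilon-\kappa_\tau)}(1-e^{-\varepsilon}),$$
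which lies between $\varepsilon e^{-2\varepsilon}\ge\varepsilon/e$ and $\varepsilon$.

We always have $\lambda_\tau\ge\mu$, so $\omega_\tau\le1/(1+\mu+a_\tau)$. If the piece is void, then $\lambda_\tau=\mu+a_\tau$, because a process has at most one void piece. Under the conditioning, therefore,
$$\mathbb E\left[\frac{\mathbf 1[\tau\text{ is void}]}{1+\lambda_\tau}\right]\ \ge\ \frac{\varepsilon/e}{1+\mu+a_\tau}\ \ge\ \frac\varepsilon e\,\mathbb E[\omega_\tau].$$
Remove the conditioning and sum over $\tau$. On the left, the sum inside the expectation is $\sum_{k=1}^{\Lambda}1/k\le\log(1+\Lambda)$. Thus
$$\mathbb EW\le\frac e\varepsilon\,\mathbb E\log(1+\Lambda).$$
Also $\mathbb E\Lambda\le\varepsilon T$. By (1) and Jensen's inequality, the expected number of pauses is at most $(9e/\varepsilon+1)\log(1+\varepsilon T)\le(25/\varepsilon)\log(1+\varepsilon T)$. ∎

### Proof of Theorem 3, upper bound

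**Residual instances.** After a history without success that ends with no action in progress, the remaining problem is again a CoPE instance of horizon $T$. Its processes are the available ones, with shortened heads, reduced slacks and conditioned search times.

Its optimum is at most the original $\mathrm{OPT}$. To see this, let a shadow replay the given history at the same times, with its private coins fixed to the outcomes in that history. Let it then follow the optimal residual policy with live steps. All steps are covered, so Lemma 1 applies.

**Many pauses.** Let $\delta(K)$ be the supremum of $1-\mathrm{OPT}^1_K/\mathrm{OPT}$ over instances of horizon $T$. Put
$$L=\log(2+T/K),\qquad F(K)=L/K,\qquad c=2^{14}.$$
We prove by induction on $K\ge1$ that
$$\delta(K)\le4cF(K).\tag{2}$$
This is trivial if $cF(K)>1/2$, which includes the case $K=1$. Otherwise, apply Theorem 2 to an optimal policy with $\varepsilon=cF(K)$. Since $1+\varepsilon T\le c(2+T/K)^2$, we have $\log(1+\varepsilon T)\le16L$. The expected number of pauses is thus at most $400K/c$.

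Follow this policy until it is about to end its $\lceil K/2\rceil$th pause. Then switch to the best policy with $\lfloor K/2\rfloor$ pauses for the residual instance. The combination has at most $K$ pauses.

By Markov's inequality, the switch occurs with probability at most $800/c<1/18$. Compared with continuing, it loses at most $\delta(\lfloor K/2\rfloor)$ times the residual optimum, which is at most $\mathrm{OPT}$. Hence
$$\delta(K)\le2cF(K)+\tfrac1{18}\,\delta(\lfloor K/2\rfloor).$$
Since $\lfloor K/2\rfloor\ge K/3$, we have $F(\lfloor K/2\rfloor)\le9F(K)$, and (2) follows. If $K\ge8cL$, then (2) gives $\rho_1(K,T)\le1+8cF(K)$.

**Few pauses.** Suppose that $K<8cL$. Then $\log(2+T)\le L+\log K=O(L)$. By (2), some deterministic policy $\pi$ with at most $N=\lceil8c\log(2+T)\rceil=O(L)$ pauses has value at least $\mathrm{OPT}/2$.

Its blind run has at most $N+1$ maximal idle intervals. Cut the run at the beginnings of idle intervals number $K+1,2K+1,\dots$. This gives at most $\lceil(N+1)/K\rceil$ *windows*.

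For each window number, define a shadow. It first samples the run privately up to the start $\alpha$ of that window, and gives up if the window is never reached. It executes the actions that precede $\alpha$ without gaps from time 0, and idles until $\alpha$. It then follows $\pi$ with live steps through the window, and starts no action afterwards.

Any idling before $\alpha$ merges with the first idle interval of the window, so the shadow has at most $K$ pauses. Every step in the window is covered. By Lemma 1, the success probabilities of these shadows sum to at least $P(\pi)$. Therefore $\rho_1(K,T)\le2\lceil(N+1)/K\rceil=O(L/K)$. ∎

### Proof of Theorem 4, sufficiency

Shadow an optimal policy with all steps live, and extend the simulated run by idling after its end. At real time $t$, the shadow knows the simulated actions up to time $st$.

At time 0, and whenever an action ends, the shadow starts the next action if the simulated run has started it by time $st$. Otherwise it idles until the first later time $t$ with $y'(t)=y(st)$, and starts the next action then. It starts no action after time $T/s$.

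At a time $t>0$ with $y'(t)=y(st)$, we have $x(st)=x'(t)+(s-1)t$. So the next action is known, and the shadow has no need to pause again before time $st$.

If a pause begins at a time $t>0$, then $x(st)\le x'(t)$, and so $y(st)\ge y'(t)+(s-1)t$. That pause lasts at least until time $st$.

The rule maintains $X'(t)\le X(st)$ and $y'(t)\le y(st)$. Every step is therefore covered, and the success probability is at least $\mathrm{OPT}$.

The first pause ends at time 1 or later. Indeed, either it follows an action, or the simulated run idles during $[0,1]$, in which case $y(st)>t$ for $0<t<1$. By the two estimates above, the end times of consecutive pauses differ by a factor of at least $s^2$. There are thus at most $1+\frac12\log_sT$ pauses. ∎

### Proof of Theorem 5(a)

By monotonicity it suffices to take $s=2$. Fix an optimal policy. Call step $\tau$ of its blind run a *wait step* if $x(\tau)\le\tau/2$, and a *go step* otherwise.

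The shadow WAIT never acts, and all its steps are live. It performs a wait step $\tau$ with idle time $\tau/2\le y(\tau)$, so all wait steps are covered.

The shadow GO executes the simulated action sequence without gaps from time 0. Suppose that it needs its next action at time $t$, which is an integer equal to the total duration of its actions so far. If the simulation has not yet started that action, GO advances the simulation with private coins until it does. If the simulated run ends first, GO stops acting for good. All other steps are live. GO has no pauses.

By time $t$, the steps before $2t$ have already been simulated. A step $\tau$ that is simulated privately at time $t$ therefore satisfies $x(\tau)\le t\le\tau/2$, and is a wait step. Hence every go step is live.

A go step $\tau$ is performed at time $\tau/2<x(\tau)$. At that time GO has not idled, and each action that it has started begins less than $x(\tau)$ units into the sequence. The step is therefore covered.

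Both simulations use fresh coins. By Lemma 1, WAIT succeeds with at least the probability that the blind run has a winning wait step, and GO with at least the probability that it has a winning go step. These probabilities sum to at least $\mathrm{OPT}$. ∎

## B Proofs of the Lower Bounds

All instances use a single sequence of unit-duration actions. The head of process $i$ consists of the first $b_i$ actions, and its slack is a known number $z_i$. It terminates after exactly $a_i$ steps with probability $\eta w_i$, where $w_i$ is a positive *weight* and $\eta$ is small. Otherwise it needs more steps than the agent can take before time $T$. The horizon condition is $b_i+z_i<T$.

Every termination of an available process is a success, so a deterministic policy has only one unsuccessful run. In this section $x$ and $y$ refer to that run, extended by idling. The policy *serves* $i$ if it gives $i$ at least $a_i$ steps in this run. Its success probability is
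$$1-\prod_{i\text{ served}}(1-\eta w_i).$$
A randomized policy with a pause bound is a mixture of deterministic policies with that bound.

In each construction, some policy of speed 1 serves all processes. Letting $\eta\to0$ then shows that $\rho_s(K,T)$ is at least the total weight divided by the largest weight that can be served at speed $s$ with $K$ pauses.

### Proof of Theorem 5(b)

Let $N=\lfloor\log_R((T-1)/2)\rfloor$, which we may assume to be positive. Put $c_0=0$ and $c_i=R^i$ for $1\le i\le N$. Take unit weights and
$$b_i=z_i=c_i,\qquad a_i=2(c_i-c_{i-1}).$$
At speed 1, all processes can be served in order, by executing during the first half of each process's steps and idling during the second half.

Suppose that a policy of speed $s$ serves $i$, and let $t_i$ be the time of the $a_i$th step of $i$. Then $t_i\ge(a_i-1)/s\ge(2-3/R)R^i/s$. Both $x(t_i)$ and $y(t_i)$ are at most $R^i$, so both are at least
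$$t_i-R^i\ \ge\ \frac{2-s-3/R}{s}\,R^i\ >\ R^{i-1}.$$
The last inequality holds because $R>(3+s)/(2-s)$.

If $q$ processes are served, their times $t_i$, together with time 0, thus delimit $q$ consecutive intervals in each of which both $x$ and $y$ increase. Within any two adjacent intervals, idling is followed by execution, so a pause ends there. Hence $K\ge\lfloor q/2\rfloor$, and $q\le2K+1$. ∎

### Proof of Theorem 3, lower bound

Let $r_0=\lceil\log(128K)\rceil$, $r_1=\lfloor\log(T/2)\rfloor$ and $J=r_1-r_0+1$. With $L=\log(2+T/K)$, the assumption $T\ge1024K$ gives
$$J\ge\log(T/K)-9\ge L/11.$$
For $1\le i\le2^{r_1}$, take
$$b_i=i,\qquad z_i=i-1,\qquad a_i=2,\qquad w_i=\sum_{r=r_0}^{r_1}2^{-r}\,\mathbf 1[i\le2^r].$$
The total weight is $J$. Alternating one unit of execution with one unit of idling serves all processes in order.

Fix a policy of speed 1 with at most $K$ pauses. Let $\ell(k)$ be the number of unserved processes among the first $k$. The unserved weight is $\sum_r2^{-r}\ell(2^r)$.

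For an integer $1\le t\le2^{r_1}$, put $q=\max\{x(t),y(t)\}\le t$. From time $t$ on, processes $1,\dots,q-1$ are unavailable, so at most $t/2$ of them are served. Therefore
$$\ell(t)\ \ge\ q-1-\frac t2\ =\ \frac{|x(t)-y(t)|}2-1.\tag{3}$$

Let $K_r$ be the number of changes between executing and idling in the open interval $(2^{r-1},2^r)$. Then $\sum_rK_r\le2K+1$. Some subinterval of $[2^{r-1},2^r]$, with integer endpoints and length at least $2^{r-1}/(K_r+1)$, has no change in its interior. Across it, $x-y$ changes by its length. At one of its endpoints we thus have $|x-y|\ge2^{r-2}/(K_r+1)$. By (3) and the monotonicity of $\ell$,
$$2^{-r}\ell(2^r)\ge\frac1{8(K_r+1)}-2^{-r}.$$
Summing over $r$ and using the Cauchy–Schwarz inequality, the unserved weight is at least
$$\frac{J^2}{8(2K+1+J)}-\frac1{64K}.$$
The first term is at least $1/(32K)$, so the difference is at least half of it. Dividing by the total weight gives
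$$\rho_1(K,T)-1\ \ge\ \frac{J}{16(2K+1+J)}\ =\ \Omega(\min\{1,L/K\}).$$

This proves the claim when $L/K$ is at most any fixed constant. Theorem 5(b) with $s=1$ gives $\rho_1(K,T)=\Omega(L/K)$, which proves the claim when $L/K$ exceeds a sufficiently large absolute constant. ∎

### Proof of Theorem 4, necessity, and of Theorem 5(c)

For $\gamma>1$, put $c_0=0$ and $c_i=\lfloor\gamma c_{i-1}\rfloor+2$. Then $c_i<2\gamma^i/(\gamma-1)$, so $c_{2m}<T$ for
$$m=\left\lfloor\tfrac12\log_\gamma\frac{(\gamma-1)T}2\right\rfloor.$$
Consider the schedule that idles during $[c_{i-1},c_i)$ for odd $i$ and executes during it for even $i$. Let $x^*$ and $y^*$ be its execution and idle times. For $1\le i\le2m$, take unit weights and
$$b_i=x^*(c_i),\qquad z_i=y^*(c_i),\qquad a_i=c_i-c_{i-1}.$$
This schedule serves all processes at speed 1. Example 1 is the case $\gamma=2$, $m=2$.

Say that a policy *meets* $i$ if $x(t)\le b_i$ and $y(t)\le z_i$ at some time $t>c_{i-1}$. We claim that a policy with $K$ pauses meets both members of at most $K$ of the pairs $(1,2),(3,4),\dots$.

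Suppose that it meets an odd $i$ at time $t$, and meets $i+1$ at time $u$. Since $b_i=x^*(c_{i-1})$, we have $y(t)>y^*(c_{i-1})$. Since $z_{i+1}=y^*(c_i)$, we have $x(u)>x^*(c_i)\ge x(t)$. So $u>t$, and the agent executes at some time between $t$ and $u$.

The idle interval in which $y$ first exceeds $y^*(c_{i-1})$ is therefore a pause, and it ends with $y\in(y^*(c_{i-1}),y^*(c_i)]$. These ranges are disjoint for different odd $i$, which proves the claim.

For Theorem 4, take $\gamma=s$, and suppose that a policy of speed $s$ serves all processes. The first $i$ processes receive at least $c_i$ steps in total, so one of them receives a step at a time $t\ge(c_i-1)/s>c_{i-1}$. As $b_i$ and $z_i$ are nondecreasing in $i$, the policy meets $i$. This holds for every $i$, so the policy has at least $m$ pauses. With fewer pauses some process is unserved, and the success probability is strictly less than $\mathrm{OPT}$.

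For Theorem 5(c), take $\gamma=s+1$. Now $(a_i-1)/s>c_{i-1}$, so a policy of speed $s$ meets every process that it serves. With $K$ pauses it therefore serves at most $m+K$ of the $2m$ processes. ∎
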